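# One Third of the Samples: A Sharp Threshold for Global Convergence of the Low-rank Projected Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank projected proximal gradient (LPPG) method of Yao and Dai fits a spectrally sparse signal by minimizing, under a rank constraint, an equally weighted data term plus a Hankel penalty of weight $\beta$. Its existing analysis guarantees only stationarity. We ask for which sampling ratios $\rho$ and which $\beta$ it finds the true signal from every initial point. Suppose that a short run of samples is observed at each end and that the Hankel matrix has $q$ columns. If $3\rho>1+\beta q$, we prove global linear convergence for all signals at once, without separation, incoherence or conditioning assumptions. Conversely, for every $\rho<1/3$ we construct real signals of fixed order and arbitrarily large length on which the method can be trapped. One third is therefore the exact threshold for square Hankel matrices as $\beta q\to0$. With complete data, convergence is global when $\beta q<2$ and can fail when $\beta q>3$.

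## I. Introduction

A spectrally sparse signal (SSS) is a sum of a few damped or undamped complex sinusoids. Its Hankel matrix has low rank, so missing samples can be sought by matrix completion. Yao and Dai [1] proposed doing so with an objective in which all observed samples count equally and a parameter $\beta$ enforces the Hankel structure. They recommend a tiny $\beta$ for clean data and a larger one for noisy data, and they show that accumulation points of their LPPG iteration are critical points.

Structured low-rank problems have many critical points [2], so this does not say whether the signal is found. We study how $\beta$ and the sampling ratio decide the matter.

### A. Related Work

*Convex approach:* Nuclear norm minimization recovers an incoherent SSS of order $r$ and length $n$ from $O(r\log^4 n)$ samples [3].

*Non-convex approach:* Projected gradient descent [4] and fast iterative hard thresholding [5] also need few samples. Their guarantees rely on incoherence, a spectral initialization and the condition number of the signal. Wu et al. [6] remove incoherence for Gaussian measurements through a lifted restricted isometry property, and retain the other two requirements. These methods rescale the observed data to compensate for undersampling, whereas LPPG does not. As $\beta\to0$, its gradient step averages the skew diagonals, reinserts the samples and truncates the rank. Iterations of this type are used for gap filling in geophysics [7], [8].

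*Unstructured matrices:* Weighted low-rank problems have spurious local minima already for $2\times2$ matrices [9], and a restricted condition number of $3$ suffices for this [10]. For search rank $r$ and true rank $r_\star$, a condition number below $1+2\sqrt{r/r_\star}$ excludes spurious minima of the factorized problem [11]. It also gives global convergence of projected gradient descent for a range of step sizes [12]; see [13], [14] for earlier results.

The counterexamples in this literature choose the operator and the target freely. Here the operator is prescribed and the target must be Hankel. For small $\beta$ the target then lies essentially in the lowest eigenspace of the mean operator, which is not so in the $2\times2$ example of [10]. One might therefore expect a better constant than $3$. We show that there is none.

### B. Our Contributions

1. **A global recovery guarantee:** Theorem 1 gives linear convergence of LPPG from every initial point, uniformly over signals, and stability under noise. Its deterministic constant is that of [11], [12]. We give a short proof that covers the step size and the subspace step of LPPG and yields an explicit rate.
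2. **A matching converse:** Theorem 2, our main result, shows that the ratio $1/3$ cannot be lowered. It also shows that $\beta q$ of constant size already creates spurious minima for complete, noiseless data.
3. **A way to build Hankel counterexamples:** Proposition 2 embeds a small weighted low-rank problem into the LPPG objective. It uses strong exponentials whose span, as their number grows, fills all but finitely many directions of $L^2[0,1]$.

### C. Notation

The operator $\mathcal H$ maps $x\in\mathbb C^n$ to the $p\times q$ matrix $(x_{i+j})$, where $p+q=n+1$, $p\ge q\ge2$, and indices start at $0$. The $j$th skew diagonal has $w_j\le q$ entries, and $G_j$ is its indicator matrix divided by $\sqrt{w_j}$. The $G_j$ are orthonormal and have spectral norm $\|G_j\|=w_j^{-1/2}$.

We write $(\cdot,\cdot)$ for the complex inner product, $\langle\cdot,\cdot\rangle$ for its real part, and $\|X\|_{\mathcal A}^2=\langle X,\mathcal AX\rangle$. The symbol $\mathcal T_r$ denotes any best approximation of rank at most $r$ in the Frobenius norm.

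### D. Organization

Section II fixes the model and Section III states the results. Section IV treats multilevel signals and Section V concludes. All proofs are in Section VI.

## II. The Optimization Formulation

Let $H_\star=\mathcal Hx$ have rank at most $r_\star$. We observe $s=\mathcal P_\Omega(x+e)$, and $\delta_j$ is the indicator of $j\in\Omega$. For $\beta>0$ and $\alpha\ge0$, the objective of [1] is

$$f(H)=\min_z\ \tfrac12\|s-\mathcal P_\Omega z\|_2^2+\tfrac\beta2\|H-\mathcal Hz\|_F^2+\tfrac\alpha2\|z\|_2^2,\qquad \operatorname{rank}H\le r .$$

The inner minimizer, which is also the signal estimate, is

$$\hat x(H)=\mathcal L(s+\beta\mathcal H^*H),\qquad \mathcal L=\operatorname{diag}(\alpha+\delta_j+\beta w_j)^{-1}.$$

One LPPG iteration has two steps.

- *Subspace step:* $H_{k,1/2}$ minimizes $f$ over matrices whose column and row spaces lie in those of $H_k$.
- *Gradient step:* $H_{k+1}=\mathcal T_r\mathcal H\hat x(H_{k,1/2})$. This is the proximal gradient step of size $1/\beta$.

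Put $\Delta=H-H_\star$, $\mathcal Q=\beta\mathcal H\mathcal L\mathcal H^*$, $\mathcal A=\mathcal I-\mathcal Q$ and $\Xi=\mathcal H\mathcal L(\mathcal P_\Omega e-\alpha x)$. Substitution, together with $\nabla f(H)=\beta(H-\mathcal H\hat x(H))$, gives

$$\mathcal H\hat x(H)=H_\star+\mathcal Q\Delta+\Xi,\qquad 
\Phi(H):=\tfrac2\beta\big(f(H)-f(H_\star)\big)=\|\Delta\|_{\mathcal A}^2-2\langle\Xi,\Delta\rangle. \tag{1}$$

The operator $\mathcal A$ is the identity on the orthogonal complement of the Hankel matrices, and

$$\mathcal AG_j=a_jG_j,\qquad a_j=\frac{\alpha+\delta_j}{\alpha+\delta_j+\beta w_j}\ \ge\ \frac{\delta_j}{1+\beta w_j}, \tag{2}$$

with equality when $\alpha=0$. In particular $0\preceq\mathcal Q\preceq\mathcal I$. Expanding squares in (1) gives

$$\|H'-\mathcal H\hat x(H)\|_F^2=\Phi(H')+\|H'-H\|_{\mathcal Q}^2+\text{a term independent of }H'. \tag{3}$$

We call $e=0$, $\alpha=0$ the *exact case*. The experiments in [1] use $\alpha=10^{-20}$.

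**Sampling.** Fix an integer $L$ and $\rho\in(0,1]$. All indices with $w_j<L$ are observed. For $L\le q$ these are the first and last $L-1$ samples. Each remaining index is observed with probability $\rho$, either independently or in independent pairs $\{j,n-1-j\}$. We call the latter *mirrored sampling*. Both schemes give complete data when $\rho=1$.

## III. Global Convergence and Its Limits

### A. Convergence from Every Initial Point

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $1\le r_\star\le r\le q$, $0<\varepsilon<1$ and $L\ge C\varepsilon^{-2}r\log^6n$. Put*

$$\lambda=\sqrt{r/r_\star},\qquad \mu=\frac{\rho}{1+\beta q}-\varepsilon,\qquad c=\frac{(1+2\lambda)\mu-1}{2\lambda},$$

*and assume $c>0$. With probability at least $1-n^{-10}$, the following hold for all $x$ with $\operatorname{rank}\mathcal Hx\le r_\star$ and all $H_0$ of rank at most $r$.*

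1. *In the exact case, $H_\star$ is the only local minimizer, $f(H_{k+1})\le(1-c^2)f(H_k)$, and*
$$\|\hat x(H_k)-x\|_2^2\le\|H_k-H_\star\|_F^2\le\mu^{-1}(1-c^2)^k\|H_0-H_\star\|_F^2 .$$
2. *For all $e$ and all $\alpha\ge0$,*
$$\limsup_{k\to\infty}\|H_k-H_\star\|_F\le\frac{15\sqrt{2r}}{c\sqrt\mu}\,\|\Xi\| .$$

*For complete data the conclusions hold deterministically with $\varepsilon=0$.*

**Remark 1.** For $r=r_\star$ we have $c=(3\mu-1)/2$, so the condition is $3\rho>1+\beta q$ up to $\varepsilon$. Overestimating the order lowers the required ratio to $(1+\beta q)/(1+2\lambda)$.

### B. Spurious Local Minima

We consider three classes $\mathbb M$ of $q\times q$ matrices: real matrices, conjugate-symmetric matrices (those with $H_{q-1-i,q-1-j}=\overline{H_{ij}}$), and all complex matrices. Write $\mathbb M_r$ for the members of rank at most $r$. Noiseless LPPG preserves the real class when $x$ is real. It preserves the conjugate-symmetric class when $x_{n-1-j}=\overline{x_j}$ and the sampling is mirrored. Ties in either step are resolved within the class.

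A *trap* is a nonempty, relatively open subset of $\mathbb M_r$ that both steps map into itself and that contains a non-global local minimizer of $f$ on $\mathbb M_r$. We work in the exact case, in the regime

$$p=q\to\infty,\qquad \beta q\to b\in[0,\infty),\qquad L/\log^6n\to\infty,\qquad L/n\to0. \tag{4}$$

The observed fraction then tends to $\rho$. For noisy data, [1] takes $\beta$ to be a fixed multiple of $\rho n/(pq)$, which is a scaling of this form.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that the following holds for each row of the table.*

| | Condition | Class $\mathbb M$ | Signal | Sampling |
|---|---|---|---|---|
| (a) | $3\rho<\sqrt{1+2b/3}$ | real | nonnegative damping factors | either scheme |
| (b) | $3\rho<1+2b/3$ | conjugate-symmetric | undamped, frequencies in $\frac1{n+1}\mathbb Z$ | mirrored |
| (c) | $\kappa_0\rho<1+2b/3$ | complex | undamped, frequencies in $\frac1{n+1}\mathbb Z$ | either scheme |

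*There are an integer $r$, a sum $\xi$ of $r$ exponentials and a constant $c_0>0$, depending only on $\rho$ and $b$, with this property. Let $x_j=\xi((j+1)/q)$ and run LPPG at the true order $r$. Under (4), with probability tending to one, there is a trap on which*

$$\|\hat x(H)-x\|_2\ge c_0\|x\|_2 .$$

Theorem 1 and rows (a) and (b) give the threshold at once.

**Corollary 3.** *Assume (4) and the exact case. Consider the event that LPPG with rank $r$ recovers every SSS of order $r$ from every initial point.*

1. *Let $b=0$. If $\rho>1/3$, its probability tends to one for every fixed $r$. If $\rho<1/3$, its probability tends to zero for some fixed $r$.*
2. *Let $\rho=1$ and let $q$ be large. The event holds for every $r$ if $b<2$, and fails for some fixed $r$ if $b>3$.*

**Remark 2.** The traps in (a) and (b) are open within their symmetry classes. Row (c) shows that traps also occur in the full complex space, at a ratio of the same order $1+b$, but we do not determine the best $\kappa_0$. Our examples have a large dynamic range, and we do not claim that the spectral initialization of [1] falls into a trap.

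### C. The End Samples

Some assumption at the ends is necessary, because one missing sample can already prevent global convergence.

**Proposition 1.** *In the exact case, let $x=(1,\dots,1)$, $p=q$, $r=1$, $\Omega=\{1,\dots,n-1\}$ and $\beta q^2\le1$. There is a real initial point from which LPPG does not converge to $H_\star$.*

## IV. High Dimensional Problems

The proof of Theorem 1 uses the Hankel structure only through three facts: the $G_j$ are orthonormal, $\|G_j\|=w_j^{-1/2}$, and $w_j\le q$. All three hold for multilevel Hankel matrices. The theorem therefore holds in every dimension $d$, with $n$ the total number of entries and $q$ the smaller side of the matrix.

If every level is square, $w_j$ is a product of $d$ positive integers, each value of which occurs at most twice on its level. Hence at most $2^dL(1+\log L)^{d-1}$ entries satisfy $w_j<L$ and must be observed.

## V. Conclusions

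For small $\beta q$, and with the end samples observed, LPPG converges globally above a sampling ratio of one third and need not do so below it. The Hankel structure thus gives no improvement on the worst case for unstructured matrices. Raising $\beta$ beyond $3/q$ can create traps even with complete data.

Two questions remain open: the exact boundary for $b>0$, and the threshold for convergence from almost every complex initial point.

## VI. Proofs

We first record three lemmas.

**Lemma 4.** *Let $\alpha=0$, $\bar{\mathcal A}=\mathbb E\mathcal A$ and $L\ge C\varepsilon^{-2}r\log^6n$. With probability at least $1-n^{-10}$,*

$$\big|\|X\|_{\mathcal A}^2-\|X\|_{\bar{\mathcal A}}^2\big|\le\varepsilon\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le2r .$$

*Proof.* Pad all matrices with zeros to size $n\times n$. Let $\mathcal U$ be the set of $X$ with $\|X\|_F\le1$ and nuclear norm at most $\sqrt{2r}\|X\|_F$. Liu [15, Lemma 3.1] proves that, for $n$ matrices with $\|V_j\|\le K$ and independent uniform signs $\epsilon_j$,

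$$\mathbb E\sup_{\mathcal U}\Big|\sum_j\epsilon_j|(V_j,X)|^2\Big|\le C'K\sqrt{2r}\,\log^3n\ \sup_{\mathcal U}\Big(\sum_j|(V_j,X)|^2\Big)^{1/2}.$$

Take $V_j=G_j/\sqrt{1+\beta w_j}$ if $w_j\ge L$, and $V_j=0$ otherwise. Then $K=L^{-1/2}$ is admissible, and the last supremum is at most $1$. By (2), it suffices to bound

$$T=\sup_{\mathcal U}\Big|\sum_j(\delta_j-\rho)|(V_j,X)|^2\Big| .$$

For independent sampling, symmetrization and Liu's bound for the matrices $\delta_jV_j$ give $\mathbb ET\le2C'\sqrt{2r/L}\log^3n\le\varepsilon/2$.

The function $T$ is convex in $(\delta_j)$. Its Lipschitz constant is at most $\sup_{\mathcal U}(\sum_j|(V_j,X)|^4)^{1/2}\le\sqrt{2r/L}$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ [16, Theorem 6.10]. Hence $\mathbb P(T>\varepsilon)\le e^{-\varepsilon^2L/(16r)}$.

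For mirrored sampling, apply this argument to each half of the indices with $\varepsilon/2$. ∎

**Lemma 5.** *Let $H_+=\mathcal T_r(H_\star+G)$ and $\Delta_+=H_+-H_\star$. Let $g$ be the maximum of $\langle G,X\rangle$ over $\operatorname{rank}X\le2r$, $\|X\|_F\le1$. Then*

$$\langle G,\Delta_+\rangle\le\Big(1+\frac1{2\lambda}\Big)g^2,\qquad\|\Delta_+\|_F\le2g .$$

*Proof.* Let $P$ project onto the sum of the column spaces of $H_+$ and $H_\star$, and $P'$ onto the sum of their row spaces. Put $G'=PGP'$ and $E=P(H_\star+G-H_+)P'$. Then $G'=\Delta_++E$ and $\|G'\|_F\le g$. The column and row spaces of $E$ are orthogonal to those of $H_+$, and $\|E\|\le\sigma:=\sigma_r(H_+)$.

The nonzero singular values of

$$H_++(1+\lambda)E=H_\star+(G'+\lambda E)$$

are therefore those of $H_+$ together with those of $(1+\lambda)E$. Delete the $r_\star$ largest, and suppose that $i$ of them come from $E$. Then $r-r_\star+i\ge\lambda^2i$ singular values of $H_+$ remain. The Eckart–Young theorem gives

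$$\|G'+\lambda E\|_F^2\ge\lambda^2i\sigma^2+(1+\lambda)^2\sum_{j>i}\sigma_j(E)^2\ge\lambda^2\|E\|_F^2 .$$

Thus $-\langle G',E\rangle\le\|G'\|_F^2/(2\lambda)$. Since $\langle G,\Delta_+\rangle=\langle G',G'-E\rangle$, the first claim follows.

For the second, $\|\Delta_+-G\|_F\le\|G\|_F$ gives $\|\Delta_+\|_F^2\le2\langle G,\Delta_+\rangle\le2g\|\Delta_+\|_F$. ∎

**Lemma 6.** *For $Z\in\mathbb M$, every local minimizer of $\|\cdot-Z\|_F$ on $\mathbb M_r$ is global, and every sublevel set is connected. Consequently, if LPPG preserves $\mathbb M$, either step maps $H$ into the connected component of $\{H'\in\mathbb M_r:\Phi(H')\le\Phi(H)\}$ that contains $H$.*

*Proof.* Conjugate-symmetric matrices become real in an orthonormal basis of conjugate-symmetric vectors. It suffices to treat the real and complex classes.

The first assertion is classical. A local minimizer of rank below $r$ equals $Z$. One of rank $r$ is, by stationarity, a sum of $r$ terms of a singular value decomposition of $Z$. If it omitted a singular value larger than one it retained, rotating the retained pair of singular vectors toward the omitted pair would lower the distance.

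The global minimizers form a point or, when singular values tie, a continuous image of a Grassmannian. They thus form a connected set. A sublevel set is compact and semialgebraic, so it has finitely many components. Each component contains a local minimizer, hence a global one, so there is only one component.

For the gradient step, take $Z=\mathcal H\hat x(H)$. The sublevel set through $H$ contains $\mathcal T_rZ$, and $\Phi\le\Phi(H)$ on it by (3). For the subspace step, the segment from $H$ to its image lies in $\mathbb M_r$, and $\Phi$ is convex. ∎

### A. Proof of Theorem 1

We have $\bar{\mathcal A}\succeq\frac{\rho}{1+\beta q}\mathcal I$. Lemma 4 and (2) therefore give, for every $\alpha\ge0$,

$$\|X\|_{\mathcal A}^2\ge\mu\|X\|_F^2,\qquad\|X\|_{\mathcal Q}^2\le(1-\mu)\|X\|_F^2\qquad(\operatorname{rank}X\le2r). \tag{5}$$

For complete data, (5) follows from (2) with $\varepsilon=0$.

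The subspace step does not increase $\Phi$, so consider a gradient step from $H$ to $H_+$. Put $D=\|\Delta\|_{\mathcal Q}$, $d=\|H_+-H\|_{\mathcal Q}$ and $\eta=\sqrt{2r}\|\Xi\|$. Comparing $H_+$ with $H$ and with $H_\star$ in (3) gives

$$\Phi(H_+)+d^2\le\min\{\Phi(H),D^2\}. \tag{6}$$

Apply Lemma 5 to $G=\mathcal Q\Delta+\Xi$. By (5) and Cauchy–Schwarz, $g\le\sqrt{1-\mu}\,D+\eta$. Since $(1+\frac1{2\lambda})(1-\mu)=1-c$,

$$D^2-Dd\le\langle\mathcal Q\Delta,\Delta_+\rangle\le\Big(1+\frac1{2\lambda}\Big)g^2+2\eta g\le(1-c)D^2+5D\eta+\tfrac72\eta^2 .$$

Hence $cD\le d+9\eta$: divide by $D$ if $D>\eta$, and otherwise the bound is trivial.

*Exact case.* Here $d\ge cD$, and (6) gives

$$\Phi(H_+)\le(1-c^2)\Phi(H)+c^2D^2-d^2\le(1-c^2)\Phi(H).$$

The error bounds follow from (5) and $\|\hat x(H)-x\|_2\le\|\mathcal Q\Delta\|_F\le\|\Delta\|_F$.

A local minimizer $H$ of $\Phi$ is also a local minimizer of (3) in $H'$. By Lemma 6 we may take $H_+=H$, which forces $\Phi(H)=0$ and so $H=H_\star$. This link between local minima and fixed points appears in [14].

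*General case.* Now $c^2D^2/2\le d^2+81\eta^2$, so (6) gives $\Phi(H_+)\le(1-c^2/2)\Phi(H)+81\eta^2$. Thus $\limsup\Phi(H_k)\le162\eta^2/c^2$. Since $\Phi(H)\ge\mu\|\Delta\|_F^2-2\eta\|\Delta\|_F$ and $c\le\mu\le1$,

$$\limsup\|H_k-H_\star\|_F\le\frac{2\eta}\mu+\frac{\sqrt{162}\,\eta}{c\sqrt\mu}\le\frac{15\eta}{c\sqrt\mu}.\qquad∎$$

### B. Embedding a Small Problem

**The limiting operator.** According to the class $\mathbb M$, let $\mathbb H\subset L^2[0,1]$ consist of the real functions, the functions with $v(1-t)=\overline{v(t)}$, or all functions. In the first two cases $\mathbb H$ is a real Hilbert space, and all coefficient matrices below are real. We write $(u\otimes v)(s,t)=u(s)v(t)$. A superscript $(q)$ means sampling each variable at the points $(i+\frac12)/q$.

Let $\Pi$ be the orthogonal projection of $L^2([0,1]^2)$ onto functions of $s+t$. For $0\le u\le2$ put

$$w(u)=\min(u,2-u),\qquad a(u)=\frac{\rho}{1+bw(u)},\qquad\mathcal A_\infty^{\pm1}=(\mathcal I-\Pi)+a(s+t)^{\pm1}\,\Pi .$$

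These operators are bounded and preserve $\mathbb H\otimes\mathbb H$. If $X$ and $X'$ are finite sums of products of bounded, piecewise continuous functions, then under (4)

$$q^{-2}\big(\bar{\mathcal A}^{\pm1}X^{(q)},X'^{(q)}\big)\longrightarrow\big(\mathcal A_\infty^{\pm1}X,X'\big). \tag{7}$$

Indeed, as $(j+1)/q\to u\in(0,2)$, we have $w_j/q\to w(u)$ and $\mathbb Ea_j\to a(u)$. The mean of $X^{(q)}$ on its $j$th skew diagonal tends to the mean of $X$ on the line $s+t=u$. Bounded convergence gives (7).

**The small problem.** Write $e_\zeta(t)=e^{\zeta(t-1/2)}$. We use the following data.

- A countable set $\mathcal E$ of exponents. It is closed under conjugation in the real case and purely imaginary in the conjugate-symmetric case.
- A finite basis $v_1,\dots,v_m\in\mathbb H$ of $I=\{e_\zeta:\zeta\in\mathcal E\}^\perp$, consisting of bounded, piecewise continuous functions.
- A kernel $W\in\mathbb H\otimes\mathbb H$ that is a sum of nonzero multiples of $e_\zeta\otimes e_\zeta$ over $\ell$ distinct exponents outside $\mathcal E$.

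For a kernel $X$, let $\mathcal YX$ be the $m\times m$ matrix with entries $(X,v_i\otimes v_j)$. Define

$$Y_\star=\mathcal YW,\qquad\mathcal C=\mathcal Y\mathcal A_\infty^{-1}\mathcal Y^*,\qquad\phi(Y)=\langle Y-Y_\star,\mathcal C^{-1}(Y-Y_\star)\rangle .$$

We say that $\phi$ has a *well* if there are $Y_\sharp$ of rank at most $\ell$ and $0<R<\|Y_\sharp-Y_\star\|_F$ such that

$$\phi(Y)>\phi(Y_\sharp)\quad\text{whenever }\operatorname{rank}Y\le\ell\text{ and }\|Y-Y_\sharp\|_F=R .$$

By compactness, a well persists under small changes of $\mathcal C$ and $Y_\star$.

**Proposition 2.** *Suppose that $\phi$ has a well, and that the sampling is mirrored in the conjugate-symmetric case. Then there are a finite set $\mathcal E'\subset\mathcal E$ and $\Lambda>0$ such that the conclusion of Theorem 2 holds with $r=|\mathcal E'|+\ell$ and*

$$\xi(s+t)=X_\star(s,t),\qquad X_\star=\Lambda Z+W,\qquad Z=\sum_{\zeta\in\mathcal E'}e_\zeta\otimes e_\zeta .$$

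*Proof.* Write $\phi_\sharp=\phi(Y_\sharp)$. By compactness there are $\gamma,\theta>0$ such that

$$\phi(Y)\ge\phi_\sharp+3\gamma\quad\text{if }\|Y-Y_\sharp\|_F=R\text{ and }Y\text{ is within }\theta\text{ of a matrix of rank}\le\ell . \tag{8}$$

We choose $\mathcal E'$ first, then $\Lambda$, and finally let $q\to\infty$. In the real case $\mathcal E'$ is closed under conjugation. Let $U$ be the intersection of $\mathbb H$ with the complex span of the $e_\zeta$, $\zeta\in\mathcal E'$. Then $Z\in U\otimes U$ has full rank $|\mathcal E'|$, and $H_\star=X_\star^{(q)}$.

**1) A point of low objective value.** Put

$$X=W+\mathcal A_\infty^{-1}\mathcal Y^*\mathcal C^{-1}(Y_\sharp-Y_\star).$$

Then $\mathcal YX=Y_\sharp$ and $\|X-W\|_{\mathcal A_\infty}^2=\phi_\sharp$.

As $\mathcal E'$ exhausts $\mathcal E$, the spaces $U\oplus I$ become dense in $\mathbb H$. The compression of $X$ to $(U\oplus I)\otimes(U\oplus I)$ therefore tends to $X$. Denote its blocks by $X_{ij}$, with index $1$ for $U$ and $2$ for $I$. The block $X_{22}$ has the same rank as $Y_\sharp$. For large $\Lambda$, the kernel

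$$X_0=\begin{pmatrix}\Lambda Z+X_{11}&X_{12}\\X_{21}&X_{22}+X_{21}(\Lambda Z+X_{11})^{-1}X_{12}\end{pmatrix}$$

has Schur complement $X_{22}$, and so has rank at most $r$. Moreover, $X_0-\Lambda Z$ differs from the compression of $X$ by $O(1/\Lambda)$. We can therefore fix $\mathcal E'$ so that, for all large $\Lambda$,

$$\|X_0-X_\star\|_{\mathcal A_\infty}^2<\phi_\sharp+\gamma,\qquad\|\mathcal YX_0-Y_\sharp\|_F<R . \tag{9}$$

**2) The rank constraint passes to the small matrix.** By (4), Lemma 4 holds with $\varepsilon\to0$ and probability tending to one. We work on this event. Consider

$$\mathcal S=\{H\in\mathbb M_r:\Phi(H)\le(\phi_\sharp+2\gamma)q^2\}.$$

For large $q$ we have $\Phi(H)\ge\frac{\rho}{2(1+b)}\|H-H_\star\|_F^2$ on $\mathbb M_r$. So for $H\in\mathcal S$, both $H-H_\star$ and $N=H-\Lambda Z^{(q)}$ have Frobenius norm at most $Bq$, with $B$ independent of $\Lambda$ and $q$.

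Use an orthonormal basis adapted to the sampled space $U^{(q)}$ and its complement. The matrix $Z^{(q)}$ occupies the leading block. For large $q$ its least singular value there is at least $\sigma q$, where $\sigma>0$ depends only on $\mathcal E'$, because the normalized Gram matrices of the sampled functions converge.

If $\Lambda\sigma>B$, the leading block of $H$ is invertible, and its Schur complement has rank at most $\ell$. Thus $N_{22}$ lies within $B^2q/(\Lambda\sigma-B)$ of a matrix of rank at most $\ell$.

Let $\tilde v_i$ be the projection of $v_i^{(q)}$ onto the complement of $U^{(q)}$. Since $v_i\perp U$, we have $\|\tilde v_i-v_i^{(q)}\|_2=o(\sqrt q)$. Define

$$(\mathcal Y_qH)_{ij}=q^{-2}(H,\tilde v_i\tilde v_j^{\mathsf T}).$$

This map depends only on the trailing block, does not increase rank, and has norm $O(1/q)$. We can therefore fix $\Lambda$ so large that (9) holds and, for all large $q$ and all $H\in\mathcal S$, the matrix $\mathcal Y_qH$ is within $\theta$ of a matrix of rank at most $\ell$.

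**3) A barrier.** Orthogonal projection in the inner product of $\bar{\mathcal A}$ gives, for every $\Delta$,

$$\|\Delta\|_{\bar{\mathcal A}}^2\ge\big\langle\mathcal Y_q\Delta,(\mathcal Y_q\bar{\mathcal A}^{-1}\mathcal Y_q^*)^{-1}\mathcal Y_q\Delta\big\rangle .$$

By (7), $q^2\mathcal Y_q\bar{\mathcal A}^{-1}\mathcal Y_q^*\to\mathcal C$. Also $\mathcal Y_qH_\star=\mathcal Y_qW^{(q)}\to Y_\star$. With Lemma 4 this yields

$$q^{-2}\Phi(H)\ge\phi(\mathcal Y_qH)-o(1)\quad\text{uniformly on }\mathcal S .$$

By (8) and Step 2, for large $q$ no $H\in\mathcal S$ satisfies $\|\mathcal Y_qH-Y_\sharp\|_F=R$.

**4) The trap.** Let

$$\mathcal O=\{H\in\mathbb M_r:\Phi(H)<(\phi_\sharp+2\gamma)q^2,\ \|\mathcal Y_qH-Y_\sharp\|_F<R\}.$$

This set is relatively open. It contains $X_0^{(q)}$ for large $q$, by (7), (9) and Lemma 4. By Step 3 and Lemma 6, both steps of LPPG map $\mathcal O$ into itself. The minimum of $\Phi$ over the compact closure of $\mathcal O$ is attained in $\mathcal O$, so it is a local minimum on $\mathbb M_r$.

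Since $R<\|Y_\sharp-Y_\star\|_F$ and $\|\mathcal Y_q\|=O(1/q)$, there is a fixed $c_1>0$ with $\|H-H_\star\|_F\ge c_1q$ on $\mathcal O$. The local minimum is therefore not global.

Finally, for $H\in\mathcal O$ the point $H_+=\mathcal T_r\mathcal H\hat x(H)$ lies in $\mathcal O$. Hence

$$c_1q\le\|H_+-H_\star\|_F\le2\|\mathcal H\hat x(H)-H_\star\|_F\le2\sqrt q\,\|\hat x(H)-x\|_2 .$$

As $\|x\|_2=O(\sqrt q)$, the proof is complete. ∎

### C. Proof of Theorem 2

It remains to find wells. Let $\mathcal C(\kappa_1,\dots,\kappa_m)$ be the operator that multiplies the $i$th diagonal entry by $\kappa_i$ and fixes the off-diagonal entries. The next lemma is a variant of the examples in [9], [10].

**Lemma 7.** *Let $\mathcal C=\mathcal C(\kappa_1,\kappa_2)$ with $\kappa_1,\kappa_2>0$ and $\kappa_1\kappa_2>9$. Let $Y_\star=yy^{\mathsf T}$, where $y\in\mathbb R^2$, $|y_1y_2|=1$ and $(y_1/y_2)^4=\kappa_1/\kappa_2$. Then $\phi$ has a well among real matrices, with $\ell=1$.*

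*Proof.* Put $\nu=(\kappa_1\kappa_2)^{-1/2}<1/3$ and $Y_{ij}=y_iy_jT_{ij}$. The real rank-one matrices $T$ with negative diagonal and positive off-diagonal entries form a relatively open set, parametrized by

$$T=\theta\begin{pmatrix}-e^u&e^v\\e^{-v}&-e^{-u}\end{pmatrix},\qquad\theta>0,\quad u,v\in\mathbb R .$$

On this set,

$$\tfrac12\phi=\nu(1+2\theta\cosh u+\theta^2\cosh2u)+(1-2\theta\cosh v+\theta^2\cosh2v).$$

We have $\cosh2v-1\ge4(\cosh v-1)$. So for $\theta>1/2$ the right side is at least $\nu(1+\theta)^2+(1-\theta)^2$, with equality only at $u=v=0$. This quadratic is minimized at $\theta=(1-\nu)/(1+\nu)$, which exceeds $1/2$. We obtain a strict local minimizer different from $Y_\star$, and hence a well. ∎

To compute $\mathcal C$ we use

$$(\mathcal A_\infty^{-1}X,X')=(X,X')+\big((a^{-1}-1)\Pi X,\Pi X'\big),\qquad
\|\Pi X\|^2=\int_0^2\frac{\big|\int X(s,u-s)\,ds\big|^2}{w(u)}\,du . \tag{10}$$

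We also put

$$\kappa:=\int_0^2\frac{w(u)}{a(u)}\,du=\frac{1+2b/3}{\rho}.$$

**Case (a).** We make $I$ close to the span of a constant and a narrow exponential at the right end.

*The exponents.* Take an integer $M\ge2$, put $h=M^{-2}$, and let

$$S_0(z)=\sum_{j=0}^{M^2-2}\min\Big(\frac{j+1}M,1\Big)z^j,\qquad\text{so that}\qquad(z-1)S_0(z)=z^{M^2-1}-\frac1M\sum_{j<M}z^j .$$

The second formula shows that $S_0$ has no zero with $|z|>1$. An arbitrarily small perturbation therefore gives a real monic polynomial $S$ of the same degree whose zeros are simple, nonzero and inside the open unit disc. Take $K$ so large that $z_K=e^{-Kh}$ is not a zero of $S$, and set

$$\mathcal E=\{\zeta:\ e^{\zeta h}\text{ is a zero of }(z-1)(z-z_K)S(z)\}\setminus\{0,-K\}.$$

This set is closed under conjugation and lies in $\operatorname{Re}\zeta\le0$.

*The complement.* For $v\in L^2[0,1]$ and $0\le u<h$, define $\check v(u,z)=\sum_{j<M^2}v(u+jh)z^j$. Then

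$$\int_0^1v(t)e^{\zeta t}\,dt=\int_0^h\check v(u,e^{\zeta h})e^{\zeta u}\,du . \tag{11}$$

By uniqueness of Fourier series on $[0,h)$, a function $v$ lies in $I$ exactly when three conditions hold for almost every $u$:

- $\check v(u,\cdot)$ vanishes at the zeros of $S$;
- $\check v(u,1)$ is constant;
- $\check v(u,z_K)$ is a constant multiple of $e^{Ku}$.

A polynomial of degree below $M^2$ is determined by its values at these $M^2$ points. Hence $I$ has the basis $v_1,v_2$ given by

$$\check v_1=(z-z_K)S(z),\qquad\check v_2=\sqrt{2K}\,e^{K(u-h)}(z-1)S(z).$$

*The operator $\mathcal C$.* Let $g_K(t)=\sqrt{2K}e^{K(t-1)}$. Reading off the coefficients of $zS_0$ and $(z-1)S_0$ shows that, for $S$ close to $S_0$ and all large $K$,

$$\|v_1-1\|\le2M^{-1/2},\qquad\|v_2-g_K\|\le2M^{-1/2}.$$

As $K\to\infty$, the pair $1,g_K$ becomes orthonormal. The integral of $1\otimes g_K$ along a skew diagonal is at most $\min(\sqrt{2/K},\sqrt{2K}\,w)$. By (10), $\|\Pi(1\otimes g_K)\|^2=O(K^{-1}\log K)$, and likewise for $g_K\otimes1$.

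The kernels $1\otimes1$ and $g_K\otimes g_K$ are functions of $s+t$, so $\mathcal A_\infty^{-1}$ multiplies them by $1/a$. The quadratic form of $\mathcal A_\infty^{-1}$ equals $\kappa$ at the first. At the second it tends to $1/a(2)=1/\rho$. Their cross term is $O(1/K)$.

Taking $M$ large and then $K$ large therefore brings $\mathcal C$ arbitrarily close to $\mathcal C(\kappa,1/\rho)$.

*The weak component.* For $\zeta\in(-K,0)$ and $z=e^{\zeta h}$, formula (11) gives

$$\big((e_\zeta,v_1),(e_\zeta,v_2)\big)=e^{-\zeta/2}(z-1)(z-z_K)S(z)\,\Big(\frac1\zeta,\ \frac{\sqrt{2K}}{\zeta+K}\Big).$$

The ratio of the two entries in the last factor takes every negative value, and $S(z)$ vanishes for only finitely many $\zeta$ in the interval. So a positive multiple $W$ of a suitable $e_\zeta\otimes e_\zeta$ makes $Y_\star$ arbitrarily close to the matrix of Lemma 7 with $y_1y_2=-1$.

The hypothesis of (a) is $\kappa/\rho>9$. Lemma 7, the persistence of wells and Proposition 2 now prove (a).

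**Undamped exponentials.** Put $u_\omega=e_{2\pi\mathrm i\omega}$. The $u_\omega$ with $\omega\in\mathbb Z$ form an orthonormal basis. Choose integers $\omega_1,\dots,\omega_m$ at mutual distances at least $d$, and set

$$\mathcal E=2\pi\mathrm i\,(\mathbb Z\setminus\{\omega_1,\dots,\omega_m\}),\qquad v_i=(-1)^{\omega_i}u_{\omega_i}.$$

For $i\ne j$, the integral of $v_i\otimes v_j$ along a skew diagonal has modulus at most $\min(w,1/(\pi d))$. Thus $\|\Pi(v_i\otimes v_j)\|^2\le2/(\pi d)$.

Each $v_i\otimes v_i$ is a unimodular function of $s+t$, so the quadratic form of $\mathcal A_\infty^{-1}$ equals $\kappa$ there. The cross terms between these kernels tend to zero by the Riemann–Lebesgue lemma. Hence

$$\mathcal C\to\mathcal C(\kappa,\dots,\kappa)\quad\text{as }d\to\infty. \tag{12}$$

For a half-integer $\omega$, direct integration gives

$$(u_\omega,v_i)=\frac{\sin\pi\omega}{\pi(\omega-\omega_i)} . \tag{13}$$

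We use only integer and half-integer $\omega$. The sampled frequencies $\omega/q$ then lie in $\frac1{n+1}\mathbb Z$.

**Case (b).** Take $d$ odd, $(\omega_1,\omega_2)=(0,d)$, and $W$ a positive multiple of $u_{d/2}\otimes u_{d/2}$. By (13), the multiple can be chosen so that $Y_\star=yy^{\mathsf T}$ with $y=(1,-1)$. The hypothesis is $\kappa>3$. For large $d$, Lemma 7 and (12) give a well, and Proposition 2 applies.

**Case (c).** Over $\mathbb C$ the minimizer in Lemma 7 is a saddle, as one sees by taking $u$ imaginary. We therefore couple two pairs of deleted frequencies.

For $0<\epsilon<1$, let $t=(1+\epsilon,\,1-\epsilon,\,-1+\epsilon,\,-1-\epsilon)$. Let $V$ be the $4\times2$ matrix with rows $\big(\frac\epsilon{t_i-1},\frac\epsilon{t_i+1}\big)$, and put

$$\Gamma=\operatorname{diag}(2,2\mathrm i),\qquad Y_\star=-V\Gamma^{-1}V^{\mathsf T},\qquad\ell=2 .$$

We first find the matrices of rank at most $2$ of the form $Y_\star+D$, with $D=\operatorname{diag}(1/\theta_1,\dots,1/\theta_4)$. The two Schur complements of $\begin{pmatrix}D&V\\V^{\mathsf T}&\Gamma\end{pmatrix}$ show that

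$$\operatorname{rank}(Y_\star+D)=2+\operatorname{rank}(\Gamma-V^{\mathsf T}D^{-1}V).$$

So the rank is at most $2$ exactly when $V^{\mathsf T}\operatorname{diag}(\theta)V=\Gamma$. These are three linear equations in $\theta$. After the off-diagonal one is multiplied by $2/\epsilon$, they converge as $\epsilon\to0$ to

$$\theta_1+\theta_2=2,\qquad\theta_3+\theta_4=2\mathrm i,\qquad\theta_1-\theta_2=\theta_3-\theta_4 .$$

The solutions of the limiting system are $\theta=(1+\tau,1-\tau,\mathrm i+\tau,\mathrm i-\tau)$ with $\tau\in\mathbb C$. Along this line,

$$\|D\|_F^2=\sum_{z^4=1}|z+\tau|^{-2}=4+4|\tau|^2+O(|\tau|^4).$$

For small $\epsilon$ the solutions are still affine functions of $\tau=\theta_1-1$, with coefficients continuous in $\epsilon$. The nondegenerate minimum therefore persists.

Fix such an $\epsilon=1/N$ with $N\ge3$ odd, and let $Y_\sharp=Y_\star+D_\sharp$ be the resulting point. It is a strict local minimizer of

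$$\Psi(Y)=\sum_i|(Y-Y_\star)_{ii}|^2$$

among matrices of rank at most $2$ that agree with $Y_\star$ off the diagonal.

Choose $0<R<\|D_\sharp\|_F$ small. Consider the compact set of $Y$ with rank at most $2$, $\|Y-Y_\sharp\|_F=R$ and $\Psi(Y)\le\Psi(Y_\sharp)$. None of its members agrees with $Y_\star$ off the diagonal. So $\sum_{i\ne j}|(Y-Y_\star)_{ij}|^2\ge\gamma_0$ on this set, for some $\gamma_0>0$.

For $\mathcal C=\mathcal C(\kappa,\kappa,\kappa,\kappa)$ we have

$$\phi(Y)=\sum_{i\ne j}|(Y-Y_\star)_{ij}|^2+\Psi(Y)/\kappa .$$

This function has a well whenever $\kappa>\kappa_0:=\Psi(Y_\sharp)/\gamma_0$, which is an absolute constant.

To realize it, take $d$ odd and $\omega_i=Ndt_i/2$. These are integers at mutual distances at least $d$, while $\pm Nd/2$ are half-integers. By (13), a suitable combination $W$ of the two kernels $u_\omega\otimes u_\omega$ with $\omega=\pm Nd/2$ satisfies $\mathcal YW=Y_\star$. For large $d$ the well persists by (12), and Proposition 2 proves (c). ∎

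### D. Proof of Proposition 1

Put $m=q-1$, and let $E(H)$ be the sum of $(H_{ij}-1)^2$ over $(i,j)\ne(0,0)$. By (2),

$$\frac{E}{1+1/q}\le\Phi\le E .$$

Start from the rank-one matrix whose corner entry is $-M$, whose other entries in the first row and column are $1$, and whose remaining entries are $-1/M$. Its value of $\Phi$ is at most $m^2(1+1/M)^2$.

Let $\Sigma(H)=\sum_{i,j\ge1}H_{ij}$. For rank at most one,

$$H_{00}\,\Sigma(H)=\Big(\sum_{i\ge1}H_{i0}\Big)\Big(\sum_{j\ge1}H_{0j}\Big).$$

If $\Sigma(H)=0$, one of the two factors on the right vanishes, and Cauchy–Schwarz gives $E(H)\ge m^2+m$. Then $\Phi(H)\ge mq^2/(q+1)>m^2$.

For large $M$, the initial sublevel set therefore avoids $\Sigma=0$. The initial value of $\Sigma$ is negative, so by Lemma 6 every iterate has $\Sigma<0$. Since $\Sigma(H_\star)=m^2$, the iterates do not converge to $H_\star$. ∎
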